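\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}

\renewenvironment{abstract}{\quotation}{\endquotation}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\rt}{\mathsf{rt}}
\newcommand{\child}{\mathrm{child}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\hx}{\hat{x}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\hvar}{\widehat{\Sigma}}
\newcommand{\merge}{\mathbin{\|}}
\newcommand{\Zup}{Z^{\uparrow}}
\newcommand{\ZUp}{Z^{\Uparrow}}
\newcommand{\Zdown}{Z^{\downarrow}}
\newcommand{\ZDown}{Z^{\Downarrow}}
\newcommand{\Impose}{\mathsf{Impose}}
\newcommand{\subpara}[1]{\medskip\noindent\underline{\em #1.}}

\title{\bfseries Optimality by cancellation:\\
A short proof for block hierarchical regression}
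\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\bfseries
The BlueDown method for denoising census data is built on a theorem: two passes
over a tree of noisy measurements give the best linear unbiased estimator, even
under exact linear constraints at every node. We prove this theorem in full from
two elementary matrix identities. Every unbiased estimator of zero assigns a
weight to each intermediate estimate. Merging two estimates adds their weights,
and the weights that reach a node from below and from above cancel. The proof
needs no optimization, no auxiliary regression problems, and no appeal to the
Gauss--Markov theorem.
\end{abstract}

\noindent
The 2020 U.S.\ Census protected confidentiality by adding noise to counts at every
level of a geographic hierarchy. Because the true counts of a region are the sums
of those of its parts, each measurement says something about many regions.
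Ghazi, Kamath, Kumar, Manurangsi, and Sealfon~\cite{bluedown} gave an algorithm
that pools this information in time linear in the number of regions. Their
Theorem~1 states that it returns the best linear unbiased estimator (BLUE) at
every node, together with its covariance. Earlier results covered scalar
counts~\cite{hay,cormode,dawson} and vectors of counts without per-node
constraints~\cite{cmz}. Such constraints make the covariances singular, so the
usual inverse-variance calculations no longer apply directly.

The proof in~\cite{bluedown}, which is the only one we know at this generality,
shows that each intermediate estimate is optimal for a regression problem of its
own. We bypass those problems and check directly that the final output is
uncorrelated with every affine unbiased estimator of zero. That test of optimality
is classical~\cite{ls,rao}, and the rules we use to check it are the series and
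parallel laws familiar from electrical networks~\cite{ad} and Gaussian message
passing~\cite{loeliger07,loeliger16}. Our contribution is to show that together
they reduce the theorem to a telescoping sum. The complete argument is
Lemmas~\ref{lem:local} and~\ref{lem:merge} and the proof of
Theorem~\ref{thm:main} (Supplementary Materials).

\subsection*{The two-pass estimator}

Each node $v$ of a rooted tree has an unknown vector $x_v^\star$, which is measured
as $y_v=W_vx_v^\star+\eta_v$ and is known to satisfy $R_vx_v^\star=r_v$. The vector
at a parent is the sum of the vectors at its children.

The algorithm starts from a local estimate at each node and then uses two
operations. It \emph{sums} estimates, with signs, to estimate one member of a
family from the others, and it \emph{merges} two estimates of the same vector. A
bottom-up pass estimates $x_v^\star$ from inside the subtree of $v$, and a top-down
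pass estimates it from outside. The output is the merge of the two.

\subsection*{Optimality by cancellation}

Any competing unbiased estimator differs from the output by an unbiased estimator
of zero. If the output is uncorrelated with all of these, the competitor can only
have larger covariance. So fix a scalar affine statistic $t$ whose mean is zero
whenever the constraints hold. Say that an estimate $z$ with covariance $\Omega$
has \emph{weight} $w$ if $\Cov(z,t)=\Omega w$.

\paragraph{Weights telescope.}
The mean of $t$ is a linear combination of the constraints. Let $\mu_v$ be the
coefficient of the constraint tying $v$ to its children, and let $p$ be the parent
of $v$. The local estimate at $v$ then has weight $\mu_p-\mu_v$. The per-node
constraints contribute nothing, because the local covariance annihilates them.
Summing preserves a common weight, and merging adds weights. Hence the inside
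estimate has weight $\mu_p$, the outside estimate has weight $-\mu_p$, and the
output has weight zero.

\paragraph{A three-node example.}
Take a root $0$ with leaves $1$ and $2$, each holding one count measured with unit
variance, and let $t=y_1+y_2-y_0$. At leaf $1$, the inside estimate $y_1$ has
variance $1$ and covariance $1$ with $t$, so its weight is $1$. The outside
estimate $y_0-y_2$ has variance $2$ and covariance $-2$ with $t$, so its weight is
$-1$. Their merge $\frac23y_1+\frac13(y_0-y_2)$ is uncorrelated with $t$.

\subsection*{Comparison with the original proof}

The argument in~\cite{bluedown} rests on six lemmas and a proposition. It first
extends the Gauss--Markov theorem to constrained generalized least squares
(Lemmas~1--3 there). It then writes down Lagrange conditions and inverts their
block matrix (Lemma~4 and Proposition~1). These tools show that optimality
survives both the coupling of two regression problems, under a range condition,
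and the formation of products (Lemmas~5 and~6). Finally, the last two lemmas are
applied inductively to four families of subproblems.

The proof here uses none of these statements. It has the same hypotheses and
conclusion, and it assumes only basic linear algebra. Singular covariances need no
separate treatment, since a weight is defined by multiplying by $\Omega$ and not by
inverting it. The optimality of the intermediate estimates, which drives the
original induction, becomes a consequence (Remark~\ref{rem:intermediate},
Supplementary Materials).

\subsection*{Outlook}

To justify a new step in an algorithm of this kind, it is enough to compute its
effect on means, covariances, and weights. We illustrate this with a population
total shared by sibling nodes, as arises for states that the census hierarchy
splits in two (Proposition~\ref{prop:totals}, Supplementary Materials). Like the
original theorem, our result concerns equality constraints. It makes no claim about
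the heuristic stage of BlueDown that enforces inequalities and integrality.

\newpage
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesubsubsection}{\S\arabic{subsubsection}}
\setcounter{equation}{0}

\begin{center}
{\LARGE Supplementary Materials}
\end{center}

\subsection*{Materials and Methods}

This part restates the model and the algorithm of~\cite{bluedown}.

\paragraph{Measurements.}
Let $\cT$ be any finite tree with root $\rt$. Each node $v$ has an unknown
$x_v^\star\in\R^n$ and an observation $y_v=W_vx_v^\star+\eta_v$, where $W_v$ has
full column rank. The noise $\eta_v$ has mean zero and known positive definite
covariance $\Sigma_v$, and noises at different nodes are uncorrelated. We write
$x^\star$ and $y$ for the stacked vectors.

\paragraph{Constraints.}
A vector $x=(x_v)_{v\in\cT}$ is \emph{feasible} if
\begin{equation}\label{eq:constraints}
R_vx_v=r_v\quad\text{for all }v,
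\qquad
\sum_{u\in\child(v)}x_u-x_v=0\quad\text{for all non-leaf }v .
\end{equation}
The true vector $x^\star$ is feasible. Each $R_v$ has full row rank and may be
empty. We abbreviate~\eqref{eq:constraints} as $Rx=r$; the rows of $R$ need not be
independent.

The subproblems in the proof in~\cite{bluedown} involve exactly these two kinds of
constraints. An exact total for the nation, or for a state that is a single node,
is a row of some $R_v$. Totals for states that occupy two nodes are covered
in~\ref{sec:totals}.

\paragraph{Subroutines.}
The algorithm operates on pairs $Z=(z,\Omega)$, where $z\in\R^n$ and
$\Omega\in\R^{n\times n}$. The \emph{local pair} $Z_v=(z_v,\Omega_v)$
(Algorithm~1 of~\cite{bluedown}) is defined by
\begin{gather*}
G_v=(W_v^\top\Sigma_v^{-1}W_v)^{-1},\qquad
g_v=G_vW_v^\top\Sigma_v^{-1}y_v,\qquad
P_v=G_vR_v^\top(R_vG_vR_v^\top)^{-1},\\
z_v=g_v-P_v(R_vg_v-r_v),\qquad
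\Omega_v=(I-P_vR_v)G_v,
\end{gather*}
where the terms containing $P_v$ vanish if $R_v$ is empty. The \emph{signed sum}
and the \emph{merge} (Algorithm~2 of~\cite{bluedown}) of two pairs are
\begin{align*}
Z_1\pm Z_2&=(z_1\pm z_2,\ \Omega_1+\Omega_2),\\
Z_1\merge Z_2&=(Az_1+Bz_2,\ B\Omega_2),
\qquad A=\Omega_2(\Omega_1+\Omega_2)^\dagger,\quad B=I-A,
\end{align*}
where $\dagger$ is the Moore--Penrose pseudoinverse.

\paragraph{The two passes.}
Algorithm~3 of~\cite{bluedown} first works upward. It sets $\ZUp_v=Z_v$ at each
leaf, and at every other node it sets
\begin{equation}\label{eq:up}
\Zup_v=\sum_{u\in\child(v)}\ZUp_u,
\qquad
\ZUp_v=Z_v\merge\Zup_v .
\end{equation}
It then works downward. It sets $\ZDown_\rt=Z_\rt$, and at a node $v$ with parent
$p$ it sets
\begin{equation}\label{eq:down}
\Zdown_v=\ZDown_p-\sum_{u\in\child(p)\setminus\{v\}}\ZUp_u,
\qquad
\ZDown_v=Z_v\merge\Zdown_v .
\end{equation}
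The output $(\hx_v,\hvar_v)$ is $\ZUp_\rt$ at the root and $\ZUp_v\merge\Zdown_v$
elsewhere.

\subsection*{Supplementary Text}

Definitions are collected in~\ref{sec:background}, and the two identities appear
in~\ref{sec:identities}. The theorem is proved in~\ref{sec:main}. Totals shared by
siblings are treated in~\ref{sec:totals}, and~\ref{sec:related} discusses earlier
work.

\subsubsection{Technical background}\label{sec:background}

We write $\Cov(z,t)$ for cross-covariance and $\Cov(z)=\Cov(z,z)$. We use three
facts from linear algebra. A vector orthogonal to $\ker R$ is a combination of the
rows of $R$. If $\Omega\succeq0$ and $w^\top\Omega w=0$, then $\Omega w=0$. The
columns of $I-S^\dagger S$ lie in $\ker S$, because $SS^\dagger S=S$.

\begin{definition}[BLUE]
An affine function $\hx$ of $y$ is \emph{unbiased} if its mean equals $x^\star$
for every feasible $x^\star$. It is the \emph{BLUE} for $x^\star$ if also
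$\Cov(\tx)\succeq\Cov(\hx)$ for every affine unbiased $\tx$. Its block $\hx_v$ is
then called the BLUE for $x_v^\star$.
\end{definition}

\subsubsection{Identities for the subroutines}\label{sec:identities}

\begin{lemma}\label{lem:local}
The local pair satisfies $\Omega_vR_v^\top=0$. Moreover,
$z_v-x_v^\star=\Omega_vW_v^\top\Sigma_v^{-1}\eta_v$ and $\Cov(z_v)=\Omega_v$.
\end{lemma}

\begin{proof}
The first claim holds because $P_vR_vG_vR_v^\top=G_vR_v^\top$. Next,
$g_v-x_v^\star=G_vW_v^\top\Sigma_v^{-1}\eta_v$ has covariance $G_v$, and
$z_v-x_v^\star=(I-P_vR_v)(g_v-x_v^\star)$ since $r_v=R_vx_v^\star$. This gives the
second claim, and also $\Cov(z_v)=\Omega_v(I-R_v^\top P_v^\top)=\Omega_v$.
\end{proof}

The second identity is the symmetry of the parallel sum of Anderson and
Duffin~\cite{ad}.

\begin{lemma}\label{lem:merge}
If $\Omega_1,\Omega_2\succeq0$ and $(z,\Omega)=Z_1\merge Z_2$, then
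$A\Omega_1=B\Omega_2=\Omega$.
\end{lemma}

\begin{proof}
Let $S=\Omega_1+\Omega_2$. Since $0\preceq\Omega_2\preceq S$, we have
$\ker S\subseteq\ker\Omega_2$, so $\Omega_2(I-S^\dagger S)=0$. This says that
$A(\Omega_1+\Omega_2)=\Omega_2$. Now subtract $A\Omega_2$.
\end{proof}

\subsubsection{Optimality of the two-pass algorithm}\label{sec:main}

\begin{theorem}[Theorem~1 of~\cite{bluedown}]\label{thm:main}
The output $\hx=(\hx_v)_{v\in\cT}$ is the BLUE for $x^\star$. For every $v\in\cT$,
the block $\hx_v$ is the BLUE for $x_v^\star$ and has covariance $\hvar_v$.
\end{theorem}

\begin{proof}
We establish two claims.
\begin{enumerate}
\item[\textbf{(C1)}] Each pair computed for a node $v$ consists of an affine
unbiased estimator of $x_v^\star$ and its covariance.
\item[\textbf{(C2)}] If a scalar $t=c+\sum_va_v^\top y_v$ has mean zero for every
feasible $x^\star$, then $\Cov(\hx_v,t)=0$ for all $v$.
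\end{enumerate}
These suffice. By (C1), $\hx$ is affine and unbiased, and $\Cov(\hx_v)=\hvar_v$. If
$\tx$ is any affine unbiased estimator, then (C2) applies to each coordinate of
$\tx-\hx$, so
\[
\Cov(\tx)=\Cov(\hx)+\Cov(\tx-\hx)\succeq\Cov(\hx).
\]
Equality forces $\tx=\hx$, because $\Cov(y)$ is positive definite.

\subpara{(C1) Means and covariances}
Lemma~\ref{lem:local} covers the local pairs, and we continue in the order of
computation. The pair $\Zup_v$ uses measurements only at strict descendants of $v$,
and $\Zdown_v$ uses them only outside the subtree of $v$. The pairs $\ZUp_v$ and
$\ZDown_v$ additionally use $y_v$. Hence the operands of each step use disjoint
sets of nodes and are uncorrelated. The signed sums in~\eqref{eq:up}
and~\eqref{eq:down} are unbiased by~\eqref{eq:constraints}, and their covariances
add. A merge $(z,\Omega)$ is unbiased because $A+B=I$, and
Lemma~\ref{lem:merge} gives
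\[
\Cov(z)=A\Omega_1A^\top+B\Omega_2B^\top=\Omega(A+B)^\top=\Omega .
\]

\subpara{(C2) Cancellation}
The mean $c+\sum_va_v^\top W_vx_v^\star$ is constant on the feasible set, which is
a translate of $\ker R$. So $(W_v^\top a_v)_{v\in\cT}$ is orthogonal to $\ker R$
and is a combination of the rows of~\eqref{eq:constraints}. Let $\nu_v$ be the
coefficients of the rows of $R_v$, and $\mu_v$ those of the rows tying $v$ to its
children. Reading off the block of $v$ gives
\begin{equation}\label{eq:dual}
W_v^\top a_v=\mu_p-\mu_v+R_v^\top\nu_v .
\end{equation}
Here $p$ is the parent of $v$, and we take $\mu_p=0$ if $v$ is the root and
$\mu_v=0$ if $v$ is a leaf.

Say that a pair $(z,\Omega)$ \emph{has weight} $w\in\R^n$ if
$\Cov(z,t)=\Omega w$. (A pair may have several weights.) Three rules hold.
\begin{itemize}
\item \emph{The local pair $Z_v$ has weight $\mu_p-\mu_v$.} Indeed,
Lemma~\ref{lem:local} and~\eqref{eq:dual} give
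$\Cov(z_v,t)=\Omega_vW_v^\top a_v=\Omega_v(\mu_p-\mu_v)$.
\item \emph{If $Z_1,Z_2$ have weights $w,\pm w$, then $Z_1\pm Z_2$ has weight
$w$.} Indeed, $\Cov(z_1\pm z_2,t)=(\Omega_1+\Omega_2)w$.
\item \emph{If $Z_1,Z_2$ have weights $w_1,w_2$, then $Z_1\merge Z_2$ has weight
$w_1+w_2$.} Indeed, $A\Omega_1w_1+B\Omega_2w_2=\Omega(w_1+w_2)$ by
Lemma~\ref{lem:merge}.
\end{itemize}
By the first rule, $\ZUp_v=Z_v$ has weight $\mu_p$ at a leaf, and $\ZDown_v=Z_v$
has weight $-\mu_v$ at the root. Induction up the tree with~\eqref{eq:up}, and then
down the tree with~\eqref{eq:down}, gives the following weights.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Pair & Operation & Weights of the operands & Weight\\
\hline
$\Zup_v$ & sum & $\mu_v$ for each child & $\mu_v$\\
$\ZUp_v$ & merge & $\mu_p-\mu_v$ and $\mu_v$ & $\mu_p$\\
$\Zdown_v$ & signed sum & $-\mu_p$ for the parent, $\mu_p$ for each sibling
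  & $-\mu_p$\\
$\ZDown_v$ & merge & $\mu_p-\mu_v$ and $-\mu_p$ & $-\mu_v$\\
\hline
\end{tabular}
\end{center}
Thus the output $\ZUp_v\merge\Zdown_v$ has weight $\mu_p-\mu_p=0$. So does the
output $\ZUp_\rt$, since $\mu_p=0$ at the root. Hence $\Cov(\hx_v,t)=0$ for all
$v$.
\end{proof}

\begin{remark}\label{rem:intermediate}
The pairs $Z_v$, $\ZUp_v$, and $\ZDown_v$ are the outputs at $v$ when the algorithm
is run on, respectively, the single node $v$, the subtree of $v$, and $\cT$ with
the strict descendants of $v$ removed. Applying Theorem~\ref{thm:main} to these
trees recovers the intermediate optimality claims of~\cite{bluedown}.
\end{remark}

\subsubsection{Handling totals shared by siblings}\label{sec:totals}

A state with tribal areas appears in the census hierarchy as two sibling nodes, and
only their combined population is exact. To put this constraint in the
form~\eqref{eq:constraints}, insert a node $s$ between the siblings and their
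parent. Give it the constraint $R_sx_s=r_s$ but no measurement. Since $x_s$ is
determined by its children, the estimation problem is unchanged.

The node $s$ has no local pair. In~\eqref{eq:up} and~\eqref{eq:down}, replace the
merge $Z_s\merge(z,\Omega)$ by the usual update for an exact constraint,
\[
\Impose_s(z,\Omega)=\bigl(z-P(R_sz-r_s),\ (I-PR_s)\Omega\bigr),
\qquad P=\Omega R_s^\top S^\dagger,\quad S=R_s\Omega R_s^\top .
\]

\begin{proposition}\label{prop:totals}
With this replacement, Theorem~\ref{thm:main} remains true when any set of nodes
other than the root and the leaves is unmeasured.
\end{proposition}

\begin{proof}
Only the new step $(z',\Omega')=\Impose_s(z,\Omega)$ needs checking. Since
$\Omega\succeq0$, we have $\ker S\subseteq\ker(\Omega R_s^\top)$, and so
$\Omega'R_s^\top=\Omega R_s^\top(I-S^\dagger S)=0$. Also,
$z'-x_s^\star=(I-PR_s)(z-x_s^\star)$. Hence $z'$ is unbiased with covariance
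$\Omega'(I-R_s^\top P^\top)=\Omega'$, as (C1) requires.

The same formula for $z'-x_s^\star$ shows that $\Impose_s$ preserves weights. So
$\ZUp_s$ has weight $\mu_s$ and $\ZDown_s$ has weight $-\mu_p$, where $p$ is the
parent of $s$. At $s$, equation~\eqref{eq:dual} reads
$0=\mu_p-\mu_s+R_s^\top\nu_s$, which gives $\Omega'\mu_s=\Omega'\mu_p$. These two
pairs therefore also have the weights $\mu_p$ and $-\mu_s$ required in (C2).
\end{proof}

\subsubsection{Additional related work}\label{sec:related}

Two-pass least squares for private tree counts was developed for regular trees by
Hay et al.~\cite{hay} and Cormode et al.~\cite{cormode}. Dawson et
al.~\cite{dawson} gave the scalar form of~\eqref{eq:up}--\eqref{eq:down} on
arbitrary trees. They verify consistency and the normal equations by an induction
that collapses one family of leaves at a time, and then invoke the optimality of
least squares. Cumings-Menon and Zhuravlev~\cite{cmz} treat vectors of counts using
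inverse-variance weighting, and they also compute covariances between different
nodes. These works use invertible variances and do not include per-node equality
constraints.

The characterization of minimum variance by zero correlation with unbiased
estimators of zero is due to Lehmann and Scheff\'e~\cite{ls} and to
Rao~\cite{rao}; we proved the direction that we use. In the electrical
interpretation of Anderson and Duffin~\cite{ad}, $\Omega$ is a resistance matrix.
Our $\Cov(z,t)$ then plays the part of a voltage and a weight that of a current,
which is shared in series and adds in parallel.

Similar rules govern Gaussian message passing~\cite{loeliger07}. Closest to our
weights are the dual means of Loeliger et al.~\cite{loeliger16}, which agree across
an adder node and add at an equality node (their equations (II.6) and (I.7)). Dual
means are defined through inverse covariances and serve to compute Gaussian
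posteriors. Here the rules are applied to covariances with an arbitrary unbiased
estimator of zero. This gives the BLUE property directly, for non-Gaussian noise
and singular covariances.

\end{document}
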